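# How Informative Are the Most Informative Itemsets? Worst-Case and Smoothed Guarantees for Greedy Summarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to summarize binary data is to maintain a maximum entropy model and repeatedly add the itemset whose frequency it predicts worst. This is the MTV algorithm of Mampaey, Vreeken, and Tatti, and the same strategy underlies feature induction and minimax entropy modeling. We study how its result compares to the best summary.

In the worst case the strategy fails. On datasets of polynomial size over $N$ items, its MDL or BIC score can be $\Omega(N/\log N)$ times the optimum. Without a stopping rule, it can spend $2^{\Omega(N)}$ iterations and still miss most of the information in the pairs.

What it misses, however, is always fragile. Suppose that each occurrence of an item is deleted with probability $\sigma$. On *every* dataset, MTV catches up geometrically with the information that any summary of frequent itemsets retains under this noise, up to a term due to its penalty. For fixed $\sigma$ and support threshold, the number of iterations is polynomial in the size of that summary, and linear if its overlap is bounded. If the data itself has been subjected to the noise, then polynomially many transactions and iterations bring MTV within $\varepsilon$ bits per transaction of the actual best summary of a given size. We assume nothing about how the data was generated or about the magnitude of the model parameters.

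## 1. Introduction

A summary should make it unnecessary to keep looking. Iterative data mining pursues this goal by reporting a surprising pattern, updating its expectations, and stopping when nothing surprising is left. This procedure rests on a hope: if no single pattern has much to add, then no small group of patterns gives a much better description.

The hope can be false. Consider a shop whose table records the products in each basket, together with the binary digits of the bill. The products determine the digits. A maximum entropy model can infer this from the frequencies of pairs alone, because these frequencies force the squared error of a linear equation to be zero. Yet the low-order digits look like coin flips, and no frequent itemset draws attention to them.

This example is also brittle. If the scanner occasionally overlooks a product, the equation breaks, and the pairs stop explaining the low-order digits. We show that all failures of the greedy strategy are brittle in this sense.

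Our subject is the MTV algorithm of Mampaey et al. [2012], who observe that it need not find the optimum and leave open whether the score can be bounded. We give three answers.

First, on arbitrary data, MTV captures the information that survives noise (Theorem 5.2). Take any summary with $x$ items in total, with frequencies at least $\theta$ and overlap $\Delta$. The gap between MTV and what this summary retains at deletion rate $\sigma$ halves every
$$\frac{x}{\theta}\,\Delta^{O(\log(1/\sigma))}$$
iterations, until it reaches a floor set by the penalty. This rate does not depend on the number of items in the data, or on the treewidth or parameters of the model. The underlying inequality has the optimal exponent, up to a constant factor (Theorem 6.4).

Second, on noisy data, MTV competes with the true optimum for that same data (Theorem 5.3).

Third, without noise, there is no such guarantee (Theorem 6.3). MTV may save only $O(\log N)$ bits per transaction where the pairs save all but $O(\log N)$. Refitting the model for every candidate does not help.

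Section 2 covers related work, and Section 3 fixes notation. In Section 4 we show how noise can be used to repair frequencies. We prove the guarantees in Section 5 and the lower bounds in Section 6. Sections 7 and 8 discuss the results and conclude. The longer proofs are in the Appendix.

## 2. Related Work

### 2.1 Greedy Selection

Growing a maximum entropy model one feature at a time was proposed by Della Pietra et al. [1997] and Zhu et al. [1997]. In a recent review, Carcamo et al. [2025] present it as the practical approach to minimax entropy, and note that it need not reach the optimum.

Existing guarantees need additional structure. The bound of Nemhauser et al. [1978] requires submodularity. It applies to the coverage objective for tiles of De Bie [2011], where the background model stays fixed. Elenberg et al. [2018] require restricted strong concavity, which the log-likelihood loses as its parameters grow. The bounds of Shalev-Shwartz et al. [2010] depend on strong convexity or on the $\ell_1$ norm of the competing parameters. We use the usual recurrences of this literature. Our contribution is to obtain the inequalities that drive them without these hypotheses.

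### 2.2 Stability of Maximum Entropy Models

Singh and Vishnoi [2014] bound the parameters when the frequencies lie well inside the polytope of feasible frequencies. The mixing step in Theorem 5.3 is a primal form of their argument. Straszak and Vishnoi [2019] prove stability for polytopes whose facets have small coefficients. They, and Franks and Reichenbach [2021], also give examples that need very large parameters to reach exponentially small error. Our example needs them for an error of $N/4$ bits, and it controls the entire run of the greedy search.

### 2.3 Noise

Explaining an algorithm through perturbed inputs is the smoothed analysis of Spielman and Teng [2004]. Turning approximate moments into exact ones goes back to Alon et al. [2003], for the uniform distribution. Our technical Lemma 4.2 uses tools from population recovery: the signed estimator of Dvir et al. [2012], the removal of distant terms of Lovett and Zhang [2015], and Möbius inversion on a downset as in De et al. [2016]. Our hard dataset uses subset sums as hash functions, as do Impagliazzo and Naor [1996].

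## 3. Preliminaries and Notation

A dataset $D$ is a bag of at least two binary transactions over $N$ items. We write $\mathit{fr}(X)$ for the frequency of an itemset $X$, and $p(X)$ for its probability under a distribution $p$. Logarithms have base 2, $h$ is the binary entropy, and $\mathit{kl}(f,g)$ is the divergence between two Bernoulli distributions. We use the standard bounds
$$\mathit{kl}(f,g)\ge 2(f-g)^2,\qquad \mathit{kl}(f,g)\ge\frac{(f-g)^2}{2\max(f,g)},\qquad \mathit{KL}(p'\|p)\le 2\,\mathbb E_p\big[(p'/p-1)^2\big].\tag{1}$$

A *summary* $\mathcal S$ is a collection of itemsets with at least two items each. As in the experiments of Mampaey et al., the column margins are background knowledge. Let $p_0$ be the independence model, and let $p_{\mathcal S}$ maximize the entropy subject to the margins and the frequencies of $\mathcal S$. Items outside $\mathcal S$ remain independent under $p_{\mathcal S}$. The *gain* of $\mathcal S$ is
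$$G(\mathcal S)=H(p_0)-H(p_{\mathcal S}).$$
It is the number of bits saved per transaction, and is at most the number of items occurring in $\mathcal S$. Every $p$ that matches the margins and $\mathcal S$ satisfies [Csiszár 1975]
$$\mathit{KL}(p\|p_0)=\mathit{KL}(p\|p_{\mathcal S})+G(\mathcal S).\tag{2}$$
Thus any such $p$ gives an upper bound on $G(\mathcal S)$.

Up to one bit, the score to be minimized is
$$s(\mathcal S)=|D|\Big(H(p_0)-G(\mathcal S)+\sum_{X\in\mathcal S}(\alpha+\beta|X|)\Big).$$
For BIC, $\alpha=\log|D|/(2|D|)$ and $\beta=0$. For MDL, $\alpha=(\log|D|+N\log(1+1/N)+1)/|D|$ and $\beta=\log N/|D|$. We also allow the *unpenalized* case $\alpha=\beta=0$.

An itemset is *frequent* if its frequency is at least $\theta>0$. The candidates $\mathcal F$ are frequent itemsets with between 2 and $L$ items, and $\pi=\alpha+\beta L$ bounds their penalty. There are two ways to measure the surprise of an itemset:
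$$\mathit{kl}_{\mathcal S}(X)=\mathit{kl}\big(\mathit{fr}(X),p_{\mathcal S}(X)\big),\qquad g_{\mathcal S}(X)=G(\mathcal S\cup\{X\})-G(\mathcal S).$$
Both are zero if $|X|\le1$. By (2) and data processing, $g_{\mathcal S}\ge \mathit{kl}_{\mathcal S}$.

The algorithm starts from $\mathcal S=\emptyset$ and selects an $X\in\mathcal F$ maximizing $u_{\mathcal S}(X)-\beta|X|$, with ties broken arbitrarily. It adds $X$ and repeats if this lowers the score, and stops otherwise. MTV uses $u=\mathit{kl}$. All our results also hold for the exact rule $u=g$. We write $\mathcal S_t$ for the summary after $t$ iterations, or for the final summary if the algorithm stops earlier.

## 4. Repairing Frequencies with Noise

Suppose that our model predicts the frequencies of a competing summary $\mathcal C$ almost correctly. If a cheap modification made them exactly correct, then by (2) the competitor could not be much better than our model. Noise provides such a modification, since we can slightly bias which items get deleted.

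### 4.1 Thinning

Let $0<\sigma\le1/2$, $\rho=1-\sigma$, and $j=\lceil\log(1/\sigma)\rceil$. A *mask* is a vector $\xi\in\{0,1\}^N$, and applying it to a transaction deletes the items with $\xi_i=0$. Under the distribution $\mu$, the entries of $\xi$ are independently zero with probability $\sigma$. We call applying such a mask *thinning*.

Thinning a random transaction gives the frequencies $\rho^{|X|}\mathit{fr}(X)$. The *stable gain* $G_\sigma(\mathcal C)$ is the gain of $\mathcal C$ computed from these frequencies and margins.

For a nonempty summary $\mathcal C$, let $x=\sum_{X\in\mathcal C}|X|$ be its *size* and $\ell$ the length of its longest itemset. Let $\mathcal C^+$ be $\mathcal C$ together with the singletons of its items. The *overlap* $\Delta$ is the largest number of members of $\mathcal C^+$ that intersect one member, counting that member itself. Note that $3\le\Delta\le2x$. Finally, put
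$$\Gamma(\mathcal C)=\Delta^4\min\big\{2\Delta^2\sigma^{-\ell},\ (4\Delta^2)^{6j}\big\}.$$

**Example 4.1.** For $\mathcal C=\{ab,bc,cd\}$ we have $x=6$, $\ell=2$, and $\Delta=5$. As for any forest of pairs, the gain is the sum of the mutual informations of the pairs. Thinning lowers each by at most $4h(\sigma)$, so $G_\sigma(\mathcal C)\ge G(\mathcal C)-2xh(\sigma)$.

### 4.2 Steering the Deletions

Write $\xi_Y=\prod_{i\in Y}\xi_i$, and $\mathbb E_\sigma$ for expectation under $\mu$. We first need to know that a few such monomials cannot nearly cancel.

**Lemma 4.2.** *Let $P=\sum_Y\lambda_Y\xi_Y$ have at most $k$ terms, each of degree at most $\ell$. For every $X$,*
$$|\lambda_X|\,\rho^{|X|}\le\min\big\{k\sigma^{-\ell},(2k)^{6j}\big\}\;\mathbb E_\sigma|P|.$$

*Proof.* See Appendix A. ∎

This allows us to adjust all the itemsets of a summary at once.

**Lemma 4.3.** *Let $\Gamma\ge\Gamma(\mathcal C)$, and let $|\epsilon_X|\le1/\Gamma$ for $X\in\mathcal C^+$. There is a distribution $\nu$ on masks with*
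$$\mathbb E_\nu[\xi_X]=\rho^{|X|}(1+\epsilon_X)\ \text{ for all }X\in\mathcal C^+,\qquad \mathit{KL}(\nu\|\mu)\le\Gamma^2\sum_X\epsilon_X^2 .$$
*It keeps each item outside $\mathcal C$ with probability $\rho$.*

*Proof.* For $X\in\mathcal C^+$, let $U_X$ be the union of the members that intersect $X$. The sets $Y\cap U_X$ with $Y\in\mathcal C^+\cup\{\emptyset\}$ number at most $2\Delta^2$, and $Y\cap U_X=X$ only for $Y=X$. On the span of their monomials, the functional $P\mapsto\lambda_X\rho^{|X|}$ has $L^1(\mu)$ norm at most $K=\Gamma/\Delta^4$, by Lemma 4.2. By the Hahn–Banach theorem it is represented by a function $\psi_X$ of the entries in $U_X$, with $|\psi_X|\le K$. Hence
$$\mathbb E_\sigma[\psi_X]=0,\qquad \mathbb E_\sigma[\psi_X\xi_X]=\rho^{|X|},\qquad \mathbb E_\sigma[\psi_X\xi_Y]=0\quad(Y\in\mathcal C^+,\ Y\ne X).$$

Say that $X$ and $X'$ conflict if some member of $\mathcal C^+$ intersects both $U_X$ and $U_{X'}$. Each member conflicts with fewer than $\chi=\Delta^4$ others. We can therefore split $\mathcal C^+$ into $\chi$ conflict-free classes, some possibly empty. Within a class the sets $U_X$ are disjoint, so
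$$\mu\cdot\prod_{X\text{ in the class}}(1+\chi\epsilon_X\psi_X)$$
is a probability distribution. Every $Y\in\mathcal C^+$ intersects at most one of these sets $U_X$. The expectation of $\xi_Y$ is thus $\rho^{|Y|}(1+\chi\epsilon_Y)$ if $Y$ is in the class, and $\rho^{|Y|}$ otherwise.

Let $\nu$ be the average of these $\chi$ distributions. It has the required expectations. By convexity, independence of the factors, and (1),
$$\mathit{KL}(\nu\|\mu)\le\frac1\chi\sum_X2(\chi K\epsilon_X)^2\le\Gamma^2\sum_X\epsilon_X^2.\qquad∎$$

## 5. Bounding the Score

We begin by noting that a surprising candidate forces progress.

**Lemma 5.1.** *If some candidate has $\mathit{kl}_{\mathcal S}(X)=\eta>2\pi$, then the algorithm continues, and the gain increases by at least $\eta/2$.*

*Proof.* The selected itemset $Y$ has $g_{\mathcal S}(Y)-\alpha-\beta|Y|\ge u_{\mathcal S}(X)-\pi>\eta/2$. ∎

### 5.1 Arbitrary Data

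In the next theorem the algorithm runs on the original data. The noise occurs only in the comparison, so a single run satisfies the bound for all $\sigma$ and $\mathcal C$.

**Theorem 5.2.** *Let $D$ be any dataset, let $\mathcal C\subseteq\mathcal F$, and put $R=8\,\Gamma(\mathcal C)^2x/\theta$. Every summary $\mathcal S$ satisfies*
$$G_\sigma(\mathcal C)-G(\mathcal S)\le R\max_{X\in\mathcal C}\mathit{kl}_{\mathcal S}(X).\tag{3}$$
*Consequently, for all $t$,*
$$G(\mathcal S_t)\ge\big(1-e^{-t/(2R)}\big)\,G_\sigma(\mathcal C)-2R\pi,$$
*and the final score under BIC or MDL is at most*
$$s(\emptyset)-|D|\,G_\sigma(\mathcal C)+O\big(R\log|D|\,(\log|D|+L\log N)\big).$$

*Proof.* Write $\Gamma=\Gamma(\mathcal C)$ and $p=p_{\mathcal S}$, and let $\eta$ be the maximum in (3). If $\eta\ge\theta/(8\Gamma^2)$, then $R\eta\ge x\ge G_\sigma(\mathcal C)$, and (3) holds.

Otherwise $\eta<\theta/8$, and the second bound in (1) gives $\mathit{fr}(X)/2<p(X)<2\mathit{fr}(X)$ for $X\in\mathcal C$. Put $\epsilon_X=\mathit{fr}(X)/p(X)-1$. The same bound gives $\epsilon_X^2\le8\eta/\theta<\Gamma^{-2}$. For singletons, $\epsilon_X=0$.

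Draw a transaction from $p$, and apply an independent mask from the distribution $\nu$ of Lemma 4.3. The resulting distribution $p'$ has
$$p'(X)=p(X)\,\rho^{|X|}(1+\epsilon_X)=\rho^{|X|}\mathit{fr}(X)$$
on $\mathcal C$ and on all singletons. Thinning $p_0$ gives the independence model $p_0'$ of the thinned margins. By (2) and data processing,
$$G_\sigma(\mathcal C)\le \mathit{KL}(p'\|p_0')\le \mathit{KL}(p\|p_0)+\mathit{KL}(\nu\|\mu)\le G(\mathcal S)+8\Gamma^2|\mathcal C|\,\eta/\theta .$$
This proves (3).

As long as the gap $G_\sigma(\mathcal C)-G(\mathcal S_t)$ exceeds $2R\pi$, inequality (3) and Lemma 5.1 show that the next iteration multiplies it by at most $1-1/(2R)$. The gap never increases, so the second claim follows.

For $t=\lceil2R\ln|D|\rceil$ the gap is at most $x/|D|+2R\pi$, and the penalty of $\mathcal S_t$ is at most $t\pi|D|$ bits. Later iterations only lower the score. Since $\pi|D|=O(\log|D|+L\log N)$, the last claim follows. ∎

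Inequality (3) is the precise form of the hope from the introduction: if no candidate is surprising, then no small summary has a stable gain much above the gain of the current one. For fixed $\sigma$ and $\theta$, the factor $R$ is polynomial in $x$, whatever the lengths and overlaps of the itemsets. For itemsets of bounded length it is also polynomial in $1/\sigma$.

### 5.2 Noisy Data

If the noise is already in the data, we can compare with the ordinary gain.

**Theorem 5.3.** *Let $D$ arise from an arbitrary dataset $D_0$ by thinning each transaction independently. Let $\Gamma\ge1$, $0<\zeta<1$, and $d=\lceil\sigma^{-1}\ln(2/\theta)\rceil$, and assume*
$$|D|\ge32\,\Gamma^2\theta^{-2}\big(d\ln(N+1)+\ln(2/\zeta)\big).$$
*With probability at least $1-\zeta$, the following holds for all $\mathcal C\subseteq\mathcal F$ with $\Gamma(\mathcal C)\le\Gamma$, where candidates, gains, and scores refer to $D$. Put $B=2\Gamma^2x^2/\theta^2$. For every $\varepsilon>0$ with $\varepsilon^2\ge2B\pi$ and every $t\ge2B/\varepsilon$,*
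$$G(\mathcal S_t)\ge G(\mathcal C)-\varepsilon\qquad\text{and}\qquad s(\mathcal S_t)\le s(\mathcal C)+3\varepsilon|D|.$$

*Proof.* Let $\bar f(X)\le\rho^{|X|}$ be the expected frequency of $X$ in $D$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ we have $|\mathit{fr}(X)-\bar f(X)|\le\theta/(8\Gamma)$ whenever $|X|\le d$. Assume this event. Since $\rho^d\le\theta/2$, no itemset of length $d$ is frequent. The estimate therefore covers all of $\mathcal C^+$, where $\bar f\ge7\theta/8$.

Any target frequencies on $\mathcal C^+$ within $\theta/(2\Gamma)$ of $\mathit{fr}$ are then within relative error $1/\Gamma$ of $\bar f$. By Lemma 4.3, they are attained by applying a suitable random mask to a random transaction of $D_0$.

Now let $\mathcal S$ be any summary, and marginalize all distributions to the items of $\mathcal C$. Put
$$\gamma=\frac{2\Gamma}{\theta}\max_{X\in\mathcal C}|\mathit{fr}(X)-p_{\mathcal S}(X)|.$$
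If $0<\gamma<1$, we have just shown that some distribution $q$ has the frequencies $\mathit{fr}+\frac{1-\gamma}{\gamma}(\mathit{fr}-p_{\mathcal S})$ on $\mathcal C^+$. It has the correct margins, so $\mathit{KL}(q\|p_0)\le x$. The mixture $(1-\gamma)p_{\mathcal S}+\gamma q$ matches $\mathcal C^+$ exactly. By (2) and convexity,
$$G(\mathcal C)\le G(\mathcal S)+\gamma x .$$
This inequality is immediate if $\gamma=0$ or $\gamma\ge1$.

By (1), a positive gap $a=G(\mathcal C)-G(\mathcal S)$ thus implies that some $X\in\mathcal C$ has $\mathit{kl}_{\mathcal S}(X)\ge a^2/B$. While $a>\varepsilon$, Lemma 5.1 lowers $a$ by at least $a^2/(2B)$. This either closes the gap or raises $1/a$ by at least $1/(2B)$. Hence $a\le\varepsilon$ after $\lceil2B/\varepsilon\rceil$ iterations.

For the score we may assume $\varepsilon\le x$, since otherwise the empty summary suffices. The penalty of these iterations is then at most $(2B/\varepsilon+1)\pi\le2\varepsilon$ per transaction, and later iterations only lower the score. ∎

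For fixed $\sigma$, both conditions on $|D|$ are met by a polynomial in $x$, $1/\theta$, $1/\varepsilon$, $\log N$, and $\log(1/\zeta)$. For competitors with itemsets of bounded length, such as Ising models, the dependence on $1/\sigma$ is polynomial as well.

## 6. Hiding a Summary

We now show that noise is essential. In this section we fix $\theta\le1/20$ and $d=\lceil\log(2/\theta)\rceil$, and $\mathcal F$ contains all frequent itemsets with at least two items. Constants may depend on $\theta$. We take $N$ sufficiently large, and any integer $m$ with $N^{4d}\le m\le2^{N/250}$.

### 6.1 A Dataset with Hidden Digits

The following lemma makes the shop example precise. We write $X$ for a set of *core* items and $Z$ for a set of *hidden* items.

**Lemma 6.1.** *There is a dataset of $m$ transactions with $n$ core items and $N-n$ hidden items, where $n=O(\log m)$ and $n\le N/4$, that has the following properties for some $\delta=O(m^{-3/4})$.*

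*(a) All pairs are frequent, and all items have frequency at most $0.6$. Hidden items have frequency within $\delta$ of $1/2$.*

*(b) Every frequent $X\cup Z$ has $|\mathit{fr}(X\cup Z)-\mathit{fr}(X)\,p_0(Z)|\le\delta$.*

*(c) An affine function $\Lambda:\{0,1\}^N\to\mathbb Z$ with $|\Lambda|\le2^N$ vanishes on the data. Each setting of the core items has at most one extension with $\Lambda=0$.*

*Proof.* See Appendix B. ∎

In such data, adding hidden items to an itemset only dilutes its surprise.

**Lemma 6.2.** *There is a constant $c>0$ with the following property. Assume (a) and (b), let $\mathcal S$ use only core items, and let $W=X\cup Z\in\mathcal F$ with $Z\neq\emptyset$. Under either selection rule,*
$$u_{\mathcal S}(W)\le(1-c)\,u_{\mathcal S}(X)+O(\delta^2).$$
*Moreover, if $u_{\mathcal S}(X)=O(\delta^2)$, then $g_{\mathcal S}(W)=O(\delta^2)$.*

*Proof.* See Appendix C. ∎

### 6.2 Misleading the Search

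**Theorem 6.3.** *On the dataset of Lemma 6.1, the collection of all pairs has gain $N-O(\log m)$.*

*(i) Under BIC or MDL, the algorithm stops with gain $O(\log m)$, and its score is $\Omega(N/\log m)$ times the optimum.*

*(ii) There is a dataset with $O(\log m)$ further items, on which the same pairs have the same gain, but the unpenalized algorithm has gain $O(\log m)$ after $\lfloor m^{1/10}\rfloor$ iterations.*

*Proof.* The function $\Lambda^2$ is a linear combination of indicators of itemsets with at most two items. Any distribution that matches the margins and pairs thus has $\mathbb E[\Lambda^2]=0$, so its core items determine its hidden items. The entropies of the hidden items sum to at least $N-n-1$, by (a). Hence the pairs have gain at least $N-n-1$, model entropy at most $n$, and score $O(m\log m)$.

Suppose that $\mathcal S$ uses only core items, and that the algorithm selects $W=X\cup Z$ with $Z\neq\emptyset$. Either $X$ is a shorter candidate or $u_{\mathcal S}(X)=0$. In both cases $u_{\mathcal S}(W)\ge u_{\mathcal S}(X)$. Lemma 6.2 gives $u_{\mathcal S}(X)=O(\delta^2)$, and then
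$$u_{\mathcal S}(W)\le g_{\mathcal S}(W)=O(\delta^2)<1/m.\tag{4}$$

(i) Since $\alpha>1/m$, the itemset $W$ is rejected. The final summary therefore uses only core items. Its gain is at most $n$, and its score is at least $m(N-n-1)$.

(ii) Take $v=\lfloor\frac15\log m\rfloor$ decoy items, and a set $E$ of nonconstant vectors in $\{0,1\}^v$. Form $2^{v+2}$ decoy transactions: $2^v$ consisting of ones, one copy of each member of $E$, and the rest consisting of zeros. Combine every original transaction with every decoy transaction, and count the decoys as core items. All nonempty decoy itemsets have frequency in $[1/4,1/2]$, and (a) and (b) still hold.

Here $\beta=0$, so by (4) a hidden item is first selected only when all candidates have $\mathit{kl}_{\mathcal S}<1/m$. The model then predicts every decoy frequency within $m^{-1/2}$. By inclusion-exclusion, it predicts the probability of every decoy vector within $2^vm^{-1/2}<2^{-v-3}$, which determines $E$.

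A model with at most $m^{1/10}$ itemsets is specified by these itemsets, their supports, and the decoy margins. This takes $O(m^{1/10}N)=o(2^v)$ bits, as $N\le m^{1/24}$. There are $2^{2^v-2}$ choices of $E$, so some choice is determined by no such model. For that choice, the first $\lfloor m^{1/10}\rfloor$ iterations use only core items, and gain at most $n+v$. ∎

Taking $m=N^{4d}$ gives the ratio $\Omega(N/\log N)$. Taking $m=2^{\lfloor N/250\rfloor}$ shows that neither exponentially many transactions nor exponentially many iterations suffice.

The example also shows why bounds in terms of parameters do not settle the question. Replacing the hidden items by independent ones with the same margins gives entropy at least $3N/4-1$, and moves each pair frequency by at most $\delta$. A pairwise model with logarithmic parameters $\lambda$ therefore costs at least $3N/4-1-\delta\|\lambda\|_1$ bits per transaction. For exponential $m$, coming within $N/4$ bits of the optimum requires $\|\lambda\|_1=2^{\Omega(N)}$.

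### 6.3 The Price of Little Noise

For fixed $\theta$, inequality (3) holds with $R=x^{O(\log(1/\sigma))}$. This exponent cannot be improved by more than a constant factor.

**Theorem 6.4.** *Let $J$ be sufficiently large and $2^{-2^J}\le\sigma\le J^{-2}$. There are a dataset and summaries $\mathcal S,\mathcal C\subseteq\mathcal F$, where $\mathcal C$ has size $x=2^{\Theta(J)}$, such that*
$$G_\sigma(\mathcal C)\ge G(\mathcal S)+1\qquad\text{and}\qquad\max_{X\in\mathcal F}\mathit{kl}_{\mathcal S}(X)\le x^{-\Omega(\log(1/\sigma))}.$$

*Proof.* See Appendix D. ∎

## 7. Discussion

Mampaey et al. prove that an itemset whose frequency is predicted exactly is redundant. Our results show what becomes of this principle under approximation. Itemsets that are all predicted with exponential accuracy may together explain most of the data. Once we discount the information that noise destroys, polynomial accuracy is enough.

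The results also give some support to the cheap heuristic of MTV. It obtains the same guarantees as the exact rule, which refits the model for every candidate and fails on the same examples.

The guarantees have limits. They count iterations and description length, not running time, and querying a maximum entropy model remains PP-hard in general [Tatti 2006]. They do not cover the cap on group sizes that the implementation of MTV uses to keep inference fast. The constants are far too large to predict its behavior on a given benchmark, and we report no experiments. Finally, competitors must consist of frequent itemsets. We do not know whether the dependence on $\theta$ can be removed.

## 8. Conclusion

We compared greedy maximum entropy summarization with the optimal summary. In the worst case it misses almost all of the available compression. On every dataset, however, it catches up with any summary of frequent itemsets as far as that summary withstands random deletions. On data that has undergone such deletions, it approaches the actual optimum in polynomially many iterations.

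## Appendix

### A. Proof of Lemma 4.2

**The first bound.** Let $\varphi_T=\prod_{i\in T}(\xi_i-\rho)/\sigma$. Then $|\varphi_T|\le(\rho/\sigma)^{|T|}$, and $\mathbb E_\sigma[\varphi_T\xi_Y]$ equals $\rho^{|Y|}$ if $T\subseteq Y$ and zero otherwise. Let $\psi=\sum_T(-1)^{|T\setminus X|}\varphi_T$, summing over all $T\supseteq X$ contained in some term of $P$. Then $\mathbb E_\sigma[\psi P]=\lambda_X\rho^{|X|}$, and $|\psi|\le k(1+\rho/\sigma)^\ell=k\sigma^{-\ell}$.

For the second bound, note that fixing variables never increases the number of terms.

**The constant term.** Write a uniform mask as the entrywise product of two independent masks, each with deletion rate $1-2^{-1/2}>1/4$. With probability at least $1/2$, the first mask removes all terms of degree above $2\log(2k)$. It preserves the constant term. Applying the first bound to the second mask gives
$$|P(0)|\le2k\cdot4^{2\log(2k)}\,\mathbb E_{1/2}|P|=(2k)^5\,\mathbb E_{1/2}|P|.\tag{5}$$

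A mask of rate $\tau\le1/2$ can be drawn by making each entry uniform with probability $2\tau$, and one otherwise. A mask of rate $\tau\ge1/2$ can be drawn by making each entry uniform with probability $2-2\tau$, and zero otherwise. In both cases, applying (5) to the uniform entries gives $\mathbb E_{\min(2\tau,1)}|P|\le(2k)^5\,\mathbb E_\tau|P|$. After $j$ such steps,
$$|P(0)|\le(2k)^{5j}\,\mathbb E_\sigma|P|.$$
Apply this to the variables outside $X$, for each setting of those inside. For $Q=\sum_{Y\subseteq X}\lambda_Y\xi_Y$ we obtain
$$\mathbb E_\sigma|Q|\le(2k)^{5j}\,\mathbb E_\sigma|P|.\tag{6}$$

**The coefficient of $X$.** Let $M(Q)$ be the largest absolute coefficient of $Q$. Let $Q^V$ result from setting the variables outside $V$ to one. For a uniformly random $V\subseteq X$ and any $Y_0\subseteq X$,
$$\lambda_{Y_0}=\mathbb E_V\sum_{Y\subseteq X}\lambda_Y(-1)^{|(Y\triangle Y_0)\cap V|}.$$
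The sign depends on $Y$ only through $Y\cap V$, so the sum is a signed sum of the coefficients of $Q^V$. Hence $M(Q)\le k\,\mathbb E\,M(Q^V)$. Repeating this $j$ times gives $M(Q)\le k^j\,\mathbb E\,M(Q^V)$, where $V$ now contains each variable independently with probability $2^{-j}\le\sigma$.

Let $Q[W]$ be the value of $Q$ at the mask whose zeros are $W$. By inclusion-exclusion, $M(Q^V)\le\sum_{W\subseteq V}|Q[W]|$. Therefore
$$\rho^{|X|}|\lambda_X|\le k^j\rho^{|X|}\sum_{W\subseteq X}\sigma^{|W|}|Q[W]|\le k^j\,\mathbb E_\sigma|Q|.$$
Together with (6), this proves the lemma. ∎

### B. Proof of Lemma 6.1

Let $b=\lceil3\log m\rceil$, $n=18b\le N/4$, and $r=N-n$. Choose $w_0,\dots,w_b$ independently and uniformly from $\{0,\dots,2^{r+b}-1\}$. For $a\in\{0,1\}^b$ write
$$w_0+\sum_iw_ia_i=2^ry(a)+z(a),\qquad 0\le z(a)<2^r,\quad 0\le y(a)<2^{2b}.\tag{7}$$

Define a distribution $q$ by drawing $a$ uniformly. The hidden items are the $r$ bits of $z(a)$. Each of the $3b$ bits of $a$ and $y(a)$ is represented by six core items. Of these, a uniformly random two are present if the bit is zero, and a uniformly random three if it is one, independently for all bits.

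Each bit equals the sum of its six items minus two. Substituting this in (7), and taking the difference of the two sides, defines $\Lambda$. It vanishes on the support of $q$, and the equation $\Lambda=0$ determines the hidden items from the core. On every transaction,
$$|\Lambda|\le(1+4b)2^{r+b}+2^{r+2b+2}+2^r\le2^N.$$

Fix $X$ and $Z\ne\emptyset$. We have
$$q(X\cup Z)-2^{-|Z|}q(X)=2^{-b}\sum_a\phi(a,y(a))\,\psi(z(a)),\tag{8}$$
where $\phi\in[0,1]$ is the conditional probability of $X$, and $\psi$ is the indicator of $Z$ minus $2^{-|Z|}$.

Consider the terms of two distinct vectors $a,a'$, say with $a_i=0$ and $a'_i=1$. Given all weights but $w_i$, the term of $a$ is fixed, while the sum (7) for $a'$ is uniform on $2^{r+b}$ consecutive integers. All but at most $2^r$ of these lie in complete blocks of constant $y$, and $\psi$ sums to zero on each such block. The expected product of the two terms is thus at most $2^{-b}$ in absolute value.

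Including the diagonal terms, the expected square of (8) is at most $2^{1-b}$. There are at most $M=(N+1)^d=O(m^{1/4})$ itemsets of length at most $d$, and $2^{1-b}M\le m^{-2}$. We can therefore fix the weights so that (8) is at most $1/m$ in absolute value for all these itemsets.

The encoding ensures $q(X)\le2^{-|X|}$. Hence itemsets of length $d$ have probability at most $\theta/2+1/m$. Core items have probability in $[1/3,1/2]$, and all pairs have probability at least $1/15$.

By Carathéodory's theorem, some distribution on at most $M$ points in the support of $q$ agrees with $q$ on all itemsets of length at most $d$. Round its probabilities to multiples of $1/m$, preserving their sum. This gives a dataset of $m$ transactions, and changes the frequencies by at most $M/m=O(m^{-3/4})$. Its frequent itemsets have length below $d$, and $p_0(Z)=2^{-|Z|}+O(m^{-3/4})$ for $|Z|\le d$. Properties (a), (b), and (c) follow. ∎

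### C. Proof of Lemma 6.2

Write $f=\mathit{fr}(X)\ge\theta$ and $\omega=p_0(Z)$. By (a) and (b), $\theta/2\le\omega\le0.6$ and $|Z|=O(1)$.

**The heuristic rule.** Put $e=p_{\mathcal S}(X)$ and $f'=2\mathit{fr}(W)-\omega f$, so that $|f'-\omega f|\le2\delta$. Joint convexity gives $\mathit{kl}(\omega f,\omega e)\le\omega\,\mathit{kl}(f,e)$. The chain rule, data processing, and (1) give
$$\mathit{kl}(f',\omega e)\le \mathit{kl}(f,e)+f\cdot \mathit{kl}(f'/f,\omega)\le \mathit{kl}(f,e)+O(\delta^2).$$
Now $p_{\mathcal S}(W)=\omega e$, and $\mathit{fr}(W)$ is the midpoint of $\omega f$ and $f'$. Hence $\mathit{kl}_{\mathcal S}(W)\le0.8\,\mathit{kl}_{\mathcal S}(X)+O(\delta^2)$.

**Fitting $W$ without changing the core.** Let $p$ match the margins and $\mathcal S$, with the hidden items independent of each other and of the core. Suppose that $v=|p(X)-f|$ is at most a sufficiently small constant $v_0$. Define
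$$p'(t)=p(t)\Big(1+\tau\,\big(\mathbf 1[X\subseteq t]-p(X)\big)\prod_{z\in Z}\big(t_z-\mathit{fr}(z)\big)\Big).$$
If $X=\emptyset$ we omit the factor involving $X$, and in that case $|Z|\ge2$. Either way, the distribution of the core and all margins are preserved.

The probability of $W$ changes by $\tau\,p(X)(1-p(X))\prod_z \mathit{fr}(z)(1-\mathit{fr}(z))$, again without the factors involving $X$ if $X$ is empty. The coefficient of $\tau$ is bounded below by a positive constant. So some $\tau=O(v+\delta)$ makes $p'$ a distribution with $p'(W)=\mathit{fr}(W)$.

Since $\log(p/p_0)$ depends only on the core, $\mathit{KL}(p'\|p_0)=\mathit{KL}(p\|p_0)+\mathit{KL}(p'\|p)$. By (1) and (2), there is a constant $c_1$ with
$$G(\mathcal S\cup\{W\})\le \mathit{KL}(p\|p_0)+c_1(v^2+\delta^2).\tag{9}$$
If $u_{\mathcal S}(X)=O(\delta^2)$, then $p=p_{\mathcal S}$ has $v=O(\delta)$, and (9) proves the last claim of the lemma.

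**The exact rule.** Put $g=g_{\mathcal S}(X)$ and $\kappa=\min\{v_0,1/(2c_1)\}$, and take $p=(1-\kappa)p_{\mathcal S\cup\{X\}}+\kappa p_{\mathcal S}$. Then $v\le\kappa$, and $v^2\le\kappa^2g$ by (1). By convexity, $\mathit{KL}(p\|p_0)\le G(\mathcal S)+(1-\kappa)g$. Now (9) gives $g_{\mathcal S}(W)\le(1-\kappa/2)g+c_1\delta^2$. ∎

### D. Proof of Theorem 6.4

Take the dataset of Lemma 6.1 with $N=\lfloor\frac J3\log(1/\sigma)\rfloor$ and $m=2^{\lfloor N/250\rfloor}$. Replace each item by a group of $J$ identical copies.

Let $\mathcal C$ contain all candidates within the union of two groups. Its size is $x=2^{\Theta(J)}$, so $m=x^{\Omega(\log(1/\sigma))}$. Let $\mathcal S$ contain all candidates within one group, together with all original core candidates, placed on the first copies.

Under $p_{\mathcal S}$, the copies of an item agree, and the hidden groups are independent of each other and of the core. Every candidate thus has the frequency and the estimate of a frequent itemset of the original data. Lemma 6.2 gives $\mathit{kl}_{\mathcal S}\le1/m$ on all of $\mathcal F$. Moreover, $H(p_{\mathcal S})\ge N-n-1$.

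Let $p^*$ be the model of $\mathcal C$ for the thinned frequencies, and let $o_i$ indicate that some item of group $i$ is present. The function $\Lambda(o)^2$ is a combination of monomials within two groups, so its expectation under $p^*$ equals that under the thinned data. There, $o$ differs from the original transaction with probability at most $N\sigma^J\le N2^{-3N}$. Hence
$$p^*(\Lambda(o)\ne0)\le\mathbb E[\Lambda(o)^2]\le N2^{-N}\le1/N,$$
and (c) implies $H(o)\le n+2$.

Each group has the same distribution under $p^*$ as in the thinned data. Its entropy exceeds that of the original item by at most $Jh(\sigma)$, while the entropy of $o_i$ falls short of it by at most $h(\sigma)$. Therefore $H(p^*)\le n+2+N(J+1)h(\sigma)$. Thinning lowers the entropy of the independence model by at most $NJh(\sigma)$. Altogether,
$$G_\sigma(\mathcal C)-G(\mathcal S)\ge N-2n-3-N(2J+1)h(\sigma)\ge1,$$
because $n\le N/4$ and $Jh(J^{-2})\to0$. ∎
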